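# Many Approximate Means Are Gaussian up to a Permutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-dimensional central limit theorem covers rectangles, and hence maxima, when the dimension $p$ is exponentially large in a power of the sample size $n$. We extend it to all permutation-invariant statistics. For any covariance matrix, a normalized sum of independent vectors can be coupled with its Gaussian counterpart so that all $p$ order statistics are simultaneously close. For bounded data the error is $O((\log^4(pn)/n)^{1/6})$. The result extends to asymptotically linear estimators and to the multiplier bootstrap. Without the permutation it is false. As a consequence, monotone symmetric multiple testing rules have the same false discovery proportion and power as in the Gaussian model, after a negligible common shift of the statistics. The bootstrap also yields false discovery rate control under arbitrary unknown dependence.

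## 1. Introduction

Belloni, Chernozhukov, Chetverikov, Hansen and Kato (2018), henceforth BCCHK, build high-dimensional inference on estimators of the form
$$\sqrt n(\hat\theta-\theta_0)=S+r_n,\qquad S=\frac1{\sqrt n}\sum_{i=1}^nZ_i\in\mathbb R^p,\tag{1.1}$$
where the $Z_i$ are independent and centered and $r_n$ is small. They call these *many approximate means*. Their debiased GMM estimator is a leading case.

Their theory treats two error criteria very differently. The family-wise error rate is controlled under arbitrary dependence, through a central limit theorem (CLT) over rectangles. The false discovery rate (FDR) is controlled only when correlations are weak and the number of strong signals diverges (their Conditions C and F). The reason is that false discoveries are counts, and events defined by counts are not rectangles. This paper supplies a CLT for such events.

### 1.1. Gaussian Approximation Beyond Rectangles

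Let $G$ be centered Gaussian with the covariance of $S$. For bounded $Z_{ij}$ with variances at most one, and $\log^4(pn)=o(n)$, we construct a coupling with
$$\mathrm E\min_{\pi}\|S-\pi G\|_\infty\lesssim\Big(\frac{\log^4(pn)}n\Big)^{1/6},$$
where $\pi$ ranges over permutations of the coordinates. Nothing is assumed about the dependence between coordinates.

**Example 1 (Quantiles of Estimation Errors).** Intervals of which at most $k-1$ may fail require the law of the $k$th largest error. Our bounds do not depend on $k$, so they cover the median as well as the maximum. ∎

**Example 2 (Step-Up Tests).** The Benjamini–Hochberg procedure compares each ordered $t$-statistic with its own critical value. Its false discovery proportion depends jointly on the ordered null and non-null statistics. ∎

The proof has three steps. First, every order statistic has a smooth version whose derivative bounds depend on neither the rank nor the dimension. Second, Gaussian integration by parts lowers the order of the cumulant terms in an interpolation. Third, sorted vectors have metric entropy logarithmic in $p$, which turns scalar approximations into a joint coupling.

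### 1.2. Multiple Testing under Arbitrary Dependence

Section 3 gives two applications. The first reduces multiple testing with approximate means to the exact Gaussian model. The second is a bootstrap procedure that controls the FDR without Conditions C and F. Under weak dependence it is asymptotically the Benjamini–Hochberg procedure whenever there are many discoveries.

**Notation.** Throughout, $n\ge3$, $L=\log(pn)$, and $C$ denotes universal constants. The ordered coordinates of $x$ are $x_{(1)}\ge\dots\ge x_{(p)}$. The vector $[x]_R$ is $x$ with each coordinate clipped to $[-R,R]$. A scalar added to a vector is added to every coordinate. For arrays, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|V\|$ is the operator norm. We write $\bar\Phi=1-\Phi$, and $\mathbb E_n$ for the average over $i$. For real random variables, $W(X,Y)$ is the supremum of $|\mathrm Ef(X)-\mathrm Ef(Y)|$ over 1-Lipschitz $f$.

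## 2. CLT and Bootstrap for Symmetric Statistics

### 2.1. Setting

Let $V=n^{-1}\sum_i\mathrm E[Z_iZ_i']$ and $G\sim N(0,V)$. The matrix $V$ may be singular.

**Condition B.** *For some $B\ge1$, $n^{-1}\sum_i\mathrm E\|Z_i\|_\infty^6\le B^6$.*

The constant $B$ may grow with $n$. For uniformly sub-exponential coordinates it can be taken of order $L$. In Gaussian comparisons, $G'\sim N(0,V')$ and $\Delta=\|V-V'\|_\infty$.

### 2.2. Nested Order Statistics

A *gate* takes at most $M$ real inputs $y_j$. It returns either the $k$th largest of the numbers $\pm y_j+c_j$, or a sum $\sum_ja_jy_j$ with $\sum_j|a_j|\le1$. The rank, signs and constants are fixed but arbitrary.

The coordinates of $x\in\mathbb R^p$ and the constant $0$ have depth zero. A *nested order statistic* of depth $d\ge1$ is a gate applied to such statistics of smaller depth. Its *complexity* is $H=d^2\log(2M)$.

**Theorem 2.1 (CLT for Nested Order Statistics).** *Under Condition B, every nested order statistic $T$ of complexity at most $H$ satisfies*
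$$W\big(T(S),T(G)\big)\le CB\Big\{\Big(\frac{H^2L}n\Big)^{1/4}+\frac{H^2}{L\sqrt n}\Big\},\qquad W\big(T(G),T(G')\big)\le C\sqrt{H\Delta}.$$

For $T(x)=x_{(k)}$ or $T(x)=\max_k(x_{(k)}-c_k)$ we have $H\le4L$. When $L\le n$, the first bound is then $CB(L^3/n)^{1/4}$, whatever the rank.

### 2.3. Coupling up to a Permutation

Partition $[p]=\{1,\dots,p\}$ into $K$ groups, and let $\Pi$ be the set of permutations preserving each group. Define
$$\rho(x,y)=\min_{\pi\in\Pi}\big\|[x]_R-\pi[y]_R\big\|_\infty .$$
The groups let us keep true and false null hypotheses apart. The clipping lets us allow arbitrary means.

**Theorem 2.2 (CLT up to a Permutation).** *Assume Condition B, and let $\mu\in\mathbb R^p$ and $R\ge\sqrt L$. There are couplings of $(S,G)$ and of $(G,G')$ such that*
$$\mathrm E\rho(\mu+S,\mu+G)\le C\Big(\frac{B^4K^4R^4L^2}n\Big)^{1/6},\qquad \mathrm E\rho(\mu+G,\mu+G')\le C(KRL\Delta)^{1/3}.$$

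**Corollary 2.1 (Joint Approximation of All Order Statistics).** *Assume Condition B, $\max_jV_{jj}\le1$ and $B^4L^4\le n$. There is a coupling with*
$$\mathrm E\max_{k\in[p]}|S_{(k)}-G_{(k)}|\le C(B^4L^4/n)^{1/6}.$$

The next result shows that the permutation is needed, that probabilities cannot be compared without some slack, and that a root-$n$ rate is impossible.

**Proposition 2.1 (Limits of the Approximation).** *Each of the following holds for some i.i.d. centered $Z_i\in\{-1,1\}^p$.*

*(i) For $p$ a power of two, $V=I$ and every coupling has $\mathrm E\|S-G\|_\infty\ge\sqrt{2/\pi}-\sqrt{n/p}$.*

*(ii) For even $n$ and $p/n\to\infty$, there is a rank $k$ with $\mathrm P(S_{(k)}\ge0)\to1$ and $\mathrm P(G_{(k)}\ge0)\to0$.*

*(iii) For all large $n$ and some $p\le n$, every coupling has $\mathrm E\max_k|S_{(k)}-G_{(k)}|\ge n^{-1/3}/(6\log n)$.*

### 2.4. Approximate Means and the Bootstrap

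Return to (1.1), and let $\hat Z_i$ estimate $Z_i$.

**Condition N.** *Condition B holds, $V_{jj}=1$ for all $j$, and $(B^4L^7/n)^{1/6}\le\delta_n$.*

**Condition A.** *With probability at least $1-\beta_n$, both $\|r_n\|_\infty\le\delta_n/\sqrt L$ and $\max_j\mathbb E_n[(\hat Z_{ij}-Z_{ij})^2]\le\delta_n^2/L^2$.*

Condition A is that of BCCHK. Condition N has the growth rate of their Condition E.2, with a sixth moment in place of a fourth. Unit variances are only a normalization, since the statistics below are studentized.

Put $\gamma_n=\delta_n+\beta_n$ and $\hat\sigma_j^2=\mathbb E_n[\hat Z_{ij}^2]$. For a fixed $\bar\theta\in\mathbb R^p$, let $\mu=\sqrt n(\theta_0-\bar\theta)$ and
$$\xi_j=\frac{\sqrt n(\hat\theta_j-\theta_{0j})}{\hat\sigma_j},\qquad t_j=\frac{\sqrt n(\hat\theta_j-\bar\theta_j)}{\hat\sigma_j},\qquad \xi_j^*=\frac1{\sqrt n\,\hat\sigma_j}\sum_{i=1}^ne_i\hat Z_{ij}.$$
The $e_i$ are i.i.d. $N(0,1)$ and independent of the data. Ratios with $\hat\sigma_j=0$ are set to zero. A subscript $e$ means conditioning on the data. Finally, let
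$$D(X,Y)=\inf\mathrm E\Big[1\wedge\sqrt L\max_k|X_{(k)}-Y_{(k)}|\Big],$$
with the infimum taken over couplings.

**Theorem 2.3 (CLT and Bootstrap for Many Approximate Means).** *Under Conditions N and A,*
$$D(\xi,G)\le C\gamma_n,\qquad \mathrm E\,D_e(\xi^*,G)\le C\gamma_n.\tag{2.1}$$
*Moreover, for $R=4\sqrt L$ and any partition with $K\le2$, one can construct $G$ jointly with the data so that*
$$\mathrm E\big[1\wedge\sqrt L\,\rho(t,\mu+G)\big]\le C\gamma_n.\tag{2.2}$$

Let $0<\eta\le1$. By Markov's inequality, every permutation-invariant Borel set $A$ satisfies
$$\mathrm P(X\in A)\le\mathrm P(Y\in A^{\eta/\sqrt L})+D(X,Y)/\eta,$$
where $A^\epsilon$ is the closed $\epsilon$-neighborhood of $A$ in the sup norm. The set need not be convex or sparse. Likewise, if $F:\mathbb R^p\to[0,1]$ is measurable, permutation invariant and nondecreasing in each coordinate, then
$$\mathrm EF(X)\le\mathrm EF(Y+\eta/\sqrt L)+D(X,Y)/\eta.\tag{2.3}$$
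A slack of $o(L^{-1/2})$ multiplies normal tail probabilities at thresholds $O(\sqrt L)$ by only $1+o(1)$.

**Remark 2.1 (A Common Factor Removes the Slack).** Suppose $V-ff'$ is positive semidefinite and $\min_jf_j\ge v>0$. Then $G+u\le G+uf/v$ for $u\ge0$, and the law of $G\pm uf/v$ is within $u/v$ of that of $G$ in total variation. Hence every $F$ as in (2.3) satisfies $|\mathrm EF(\xi)-\mathrm EF(G)|\le C\gamma_n/\eta+\eta/(v\sqrt L)$. ∎

## 3. Multiple Testing with Many Approximate Means

As in BCCHK, we test $\theta_{0j}\le\bar\theta_j$ against $\theta_{0j}>\bar\theta_j$. Let $\mathcal H_0$ be the set of true nulls. For a rejection set $J$, the false discovery and true positive proportions are
$$\mathrm{FDP}(J)=\frac{|J\cap\mathcal H_0|}{|J|\vee1},\qquad \mathrm{TPP}(J)=\frac{|J\setminus\mathcal H_0|}{(p-|\mathcal H_0|)\vee1}.$$
The FDR is the expected FDP.

### 3.1. Reduction to the Gaussian Model

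**Condition T.** *The measurable rule $\mathcal R:\mathbb R^p\to2^{[p]}$ commutes with permutations, satisfies $\mathcal R(x)\subset\mathcal R(y)$ whenever $x\le y$, and depends on $x$ only through $[x]_{3\sqrt L}$.*

Condition T holds for the Holm, Hochberg, Benjamini–Hochberg and Benjamini–Yekutieli rules at levels in $[1/n,1/2]$.

**Theorem 3.1 (Universality of Multiple Testing).** *Assume Conditions N, A and T. Use the coupling (2.2) with groups $\mathcal H_0$ and $\mathcal H_0^c$. Let $U$ be independent of it and uniform on $[0,h]$, where $0<h\le1$. Then $J=\mathcal R(t-U)$ and $J^g=\mathcal R(\mu+G-U)$ satisfy*
$$\mathrm E|\mathrm{FDP}(J)-\mathrm{FDP}(J^g)|+\mathrm E|\mathrm{TPP}(J)-\mathrm{TPP}(J^g)|\le C\gamma_n\sqrt L/h.$$

If $\gamma_nL\to0$, the bound vanishes for some $h=o(L^{-1/2})$. The shift cannot be dropped for general rules. In Proposition 2.1(ii), take $\mu=0$ and reject everything when $t_{(k)}\ge0$. The FDR tends to one for the data and to zero in the Gaussian model.

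For the Benjamini–Hochberg rule $\mathcal R_a$ at level $a$, averaging over the level can replace the shift.

**Corollary 3.1 (Benjamini–Hochberg Procedure).** *Under Conditions N and A, and with the same coupling,*
$$\int_0^{1/2}\mathrm E\big|\mathrm{FDP}(\mathcal R_a(t))-\mathrm{FDP}(\mathcal R_a(\mu+G))\big|\,da\le C\gamma_nL.\tag{3.1}$$
*Suppose also that $V_{jk}\ge0$ for all $j\in\mathcal H_0$ and $k\in[p]$. Then:*

*(i) $\mathcal R_a(t-U)$ has FDR at most $a+C\gamma_n\sqrt L/h$ for every $a\in[1/n,1/2]$;*

*(ii) $\mathcal R_a(t)$ has FDR at most $a+\sqrt{\gamma_nL}$ for all $a\in(0,1/2]$ outside a set of Lebesgue measure at most $C\sqrt{\gamma_nL}$.*

The correlations may be arbitrarily strong, and the signals are unrestricted.

### 3.2. FDR and FDP Control by the Bootstrap

For general $V$, the Benjamini–Hochberg rule can exceed its level even in the Gaussian model. We therefore let the bootstrap choose the level.

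Fix $\alpha\in(0,1/2]$ and the grid $\mathcal G=\{\alpha i/n:0\le i\le n\}$. For $a\in\mathcal G$, let $F_a$ be as in (2.3). Assume that $F_a$ is nondecreasing in $a$ and that $F_0=0$. For $0<\eta\le1$, put $h=\eta/\sqrt L$, $\kappa=(\gamma_n/\eta)^{1/2}$ and
$$\hat a=\max\{a\in\mathcal G:\mathrm E_eF_a(\xi^*+2h)\le\alpha\}.$$

**Theorem 3.2 (Bootstrap Calibration).** *Under Conditions N and A, $\mathrm EF_{\hat a}(\xi)\le\alpha+C\kappa$. With probability at least $1-C\kappa$, we have $\hat a\ge a$ for every $a\in\mathcal G$ such that $\mathrm EF_a(G+3h)\le\alpha-\kappa$.*

Write $z_r(a)=\bar\Phi^{-1}(ar/p)$.

**Algorithm for FDR Control.**

*Step 1. Choose a minimum number of discoveries $r_0\in[p]$.*

*Step 2. Compute $\hat a$ for $F_a(x)=1\wedge\max_{r_0\le r\le p}r^{-1}\#\{j:x_j\ge z_r(a)\}$.*

*Step 3. Find the largest $r\ge r_0$ with $t_{(r)}\ge z_r(\hat a)$, and reject all $j$ with $t_j\ge z_r(\hat a)$. If there is no such $r$, reject nothing.*

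**Corollary 3.2 (FDR Control under Arbitrary Dependence).** *Under Conditions N and A, the algorithm has FDR at most $\alpha+C\kappa$. If $\eta\to0$ and $\kappa\to0$, then:*

*(i) $\hat a\ge(1-o_P(1))\,\alpha/\sum_{r=1}^pr^{-1}$;*

*(ii) $\hat a\to_P\alpha$ whenever $r_0/\|V\|\to\infty$.*

So the calibrated level is asymptotically at least the Benjamini–Yekutieli level, and in case (ii) no correction remains. Validity does not depend on which case holds.

**Remark 3.1 (Simultaneous FDP Bounds).** Take instead $F_a(x)=1\{x_{(k)}\ge z_k(a)\text{ for some }k\}$. With probability at least $1-\alpha-C\kappa$, we then have $\xi_{(k)}<z_k(\hat a)$ for all $k$. Since $t_j\le\xi_j$ on $\mathcal H_0$, on this event
$$|J\cap\mathcal H_0|\le\min_k\big(k-1+\#\{j\in J:t_j<z_k(\hat a)\}\big)$$
for every $J\subset[p]$, including sets chosen after seeing the data. ∎

## 4. Bibliographical Notes and Open Problems

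The CLT and bootstrap for maxima, rectangles and sparsely convex sets are due to Chernozhukov, Chetverikov and Kato (2013, 2017). The scheme of smoothing and interpolating used here is theirs. Better rates for rectangles appear in Deng and Zhang (2020), Koike (2021), Chernozhukov, Chetverikov, Kato and Koike (2022), and Chernozhukov, Chetverikov and Koike (2023). Su and Zhao (2026) treat self-normalized sums. We do not improve these results for rectangles. Our contribution is the class of statistics.

The closest earlier results concern min–max statistics (Belloni, Bugni and Chernozhukov, 2018; Peccati and Turchi, 2023), $\ell_q$ norms (Giessing and Fan, 2020), and the $k$th largest coordinate (Kozbur, 2021; Ding et al., 2025). The bounds for order statistics in these papers deteriorate with $k$. By Proposition 2.1(ii), this is unavoidable in Kolmogorov distance. We know of no earlier bound that is uniform in the rank and logarithmic in $p$ under arbitrary covariance, and of no earlier coupling of the whole sorted vector in this regime.

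The second inequality of Theorem 2.1 extends the comparison bound of Chatterjee (2005) for maxima. The smoothing in Lemma A.1 is the Fermi level of statistical physics. The same logistic equation underlies differentiable top-$k$ selection (Amos, Koltun and Kolter, 2019). Cumulant expansions as in Lemma A.3 go back to Barbour (1986); see also Brailovskaya and van Handel (2024). Andrews and Shi (2013) also use a small slack in place of anti-concentration.

For non-Gaussian statistics with $p\gg n$, the procedure of Benjamini and Hochberg (1995) was justified under weak dependence by Liu and Shao (2014) and BCCHK. Those results need only coordinatewise moments, whereas we need a moment of $\|Z_i\|_\infty$. Recent work on stronger dependence uses the exact Gaussian model (Lei, 2026; Lyu and Wang, 2026; Wei, 2026). Theorem 3.1 connects that model to approximate means.

The functional in Step 2 follows Su (2018) and Dwork, Su and Zhang (2021). The bound in Remark 3.1 is that of Meinshausen (2006) and Blanchard, Neuvial and Roquain (2020), who calibrate by permutations. Romano, Shaikh and Wolf (2008) and Davenport, Thirion and Neuvial (2022) study bootstrap calibration for a fixed number of hypotheses. Fithian and Lei (2022) calibrate under known dependence.

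We have not determined the optimal rates. The best exponent of $n$ in Corollary 2.1 lies between $1/6$ and $1/3$. It is also open whether a single order statistic admits a nearly root-$n$ rate uniformly in the rank, and whether the exceptional levels in Corollary 3.1(ii) can be removed.

## Appendix A. Fundamental Tools

### Tool Set 1: Standard Facts

**(F1)** A centered Gaussian vector $Y\in\mathbb R^q$ with variances at most $\sigma^2$ has $\mathrm E\|Y\|_\infty\le\sigma\sqrt{2\log(2q)}$. For independent $Y_i\in\mathbb R^q$, symmetrization and Hoeffding's inequality give
$$\mathrm E\Big\|\sum_i(Y_i-\mathrm EY_i)\Big\|_\infty\le C\Big(\log(2q)\sum_i\mathrm E\|Y_i\|_\infty^2\Big)^{1/2}.$$

**(F2)** On a compact metric space, the smallest expected distance over couplings of two laws is attained. It equals the largest difference in expectation over 1-Lipschitz functions (Kantorovich–Rubinstein). A coupling of functions of two random vectors lifts to the vectors themselves, by sampling from the conditional laws.

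**(F3)** Let $X\sim N(\mu,V)$ have unit variances. Suppose $\mu_j\le0$ and $V_{jk}\ge0$ for all $j\in\mathcal H_0$ and $k\in[p]$. Then $\mathrm E\,\mathrm{FDP}(\mathcal R_a(X))\le a$ (Benjamini and Yekutieli, 2001, Theorem 1.2 and Section 3).

### Tool Set 2: Smoothing

Let $\mathcal F(\lambda)$ be the class of $C^5$ functions, on any Euclidean space, with $\|\nabla F\|_1\le1$ and $\|\nabla^rF\|_1\le\lambda^{r-1}$ everywhere for $2\le r\le5$.

**Lemma A.1 (Smooth Order Statistics).** *For all $1\le k\le m$ and $\lambda>0$, there is $q_\lambda\in\mathcal F(C\lambda)$ on $\mathbb R^m$ with $|q_\lambda(y)-y_{(k)}|\le\log(2m)/\lambda$ for all $y$.*

*Proof.* It suffices to treat $\lambda=1$ and set $q_\lambda(y)=q(\lambda y)/\lambda$. Let $\phi(u)=1/(1+e^{-u})$, and define $q=q(y)$ by
$$\sum_{j=1}^m\phi(y_j-q)=k-\tfrac12 .$$
The left side has negative derivative in $q$ and runs from $m$ to $0$. So $q$ is well defined and smooth.

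If $q\ge y_{(k)}+\log(2m)$, the left side is less than $k-1+m/(2m)$. If $q\le y_{(k)}-\log(2m)$, it exceeds $k(1-1/(2m))\ge k-1/2$. Both are impossible, which proves the error bound.

Put $\psi_j=1-2\phi(y_j-q)$ and $w_j=\phi'(y_j-q)/\sum_l\phi'(y_l-q)$. Implicit differentiation gives $\nabla q=w$, a probability vector. Let $u_j=\nabla(y_j-q)$, which is the $j$th unit vector minus $w$. Since $\phi'=\phi(1-\phi)$ and $\phi''=(1-2\phi)\phi'$,
$$\nabla\psi_j=-\tfrac12(1-\psi_j^2)u_j,\qquad \nabla w_j=w_j\Big(\psi_ju_j-\sum_lw_l\psi_lu_l\Big).\tag{A.1}$$

We claim that $\|\nabla^r\psi_j\|_1\le C_r$ and $\|\nabla^rw_j\|_1\le C_rw_j$, with $C_r$ depending only on $r$. This is clear for $r=0$. Suppose it holds up to order $r$. Since $\sum_lw_l=1$, we get $\|\nabla^su_j\|_1\le1+C_s$ for $s\le r$. Differentiate (A.1) $r$ times by the Leibniz rule. The entrywise $\ell_1$ norm is multiplicative on tensor products, and the sum over $l$ is again controlled by $\sum_lw_l=1$. This proves the claim at order $r+1$.

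Finally, $\|\nabla^{r+1}q\|_1=\sum_j\|\nabla^rw_j\|_1\le C_r$. ∎

**Lemma A.2 (Composition).** *Let $T$ have complexity at most $H$, and let $f:\mathbb R\to\mathbb R$ be 1-Lipschitz. For each $\lambda>0$, some $F\in\mathcal F(\lambda)$ satisfies $\sup|F-f\circ T|\le CH/\lambda$.*

*Proof.* Let $g\in\mathcal F(\lambda_1)$ and $g_1,\dots,g_m\in\mathcal F(\lambda_2)$. The chain rule gives
$$\|\nabla^r[g(g_1,\dots,g_m)]\|_1\le\sum_{s=1}^r{r\brace s}\lambda_1^{s-1}\lambda_2^{r-s}\le(\lambda_2+4\lambda_1)^{r-1},\qquad r\le5 .$$
Here ${r\brace s}$ counts the partitions of $[r]$ into $s$ blocks. For $r\le5$ it is at most $\binom{r-1}{s-1}4^{s-1}$.

Replace each order gate of $T$ by its smooth version from Lemma A.1, with parameter $\lambda_0$. Linear gates are already in $\mathcal F(0)$. Replace $f$ by its convolution with the $N(0,\lambda_0^{-2})$ density, which lies in $\mathcal F(C\lambda_0)$ and is within $1/\lambda_0$ of $f$.

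By the display, the resulting function lies in $\mathcal F(Cd\lambda_0)$. All gates are 1-Lipschitz in the sup norm, so the errors add up to at most $Cd\log(2M)/\lambda_0$. Take $\lambda_0=\lambda/(Cd)$. ∎

### Tool Set 3: Interpolation

**Lemma A.3 (Comparison for Smooth Functions).** *Assume Condition B. Let $F\in\mathcal F(\lambda)$ and $b=\lambda B/\sqrt n$. Then*
$$|\mathrm EF(S)-\mathrm EF(G)|\le CB\{(b+b^2)\sqrt L+b^4\sqrt n\},\qquad|\mathrm EF(G)-\mathrm EF(G')|\le\lambda\Delta/2 .$$

*Proof.* For independent $G$ and $G'$, the derivative of $\mathrm EF(\sqrt\tau G'+\sqrt{1-\tau}G)$ is $\frac12\mathrm E\langle\nabla^2F,V'-V\rangle$. This gives the second bound. We prove the first in two steps.

**Step 1.** Let $X_i=Z_i/\sqrt n$ and $m_{ir}=\mathrm EX_i^{\otimes r}$. Take $G$ independent of the data, and put $Y_\tau=\sqrt\tau S+\sqrt{1-\tau}G$. For $0<\tau<1$,
$$2\frac d{d\tau}\mathrm EF(Y_\tau)=\sum_i\Big\{\tau^{-1/2}\mathrm E\langle\nabla F(Y_\tau),X_i\rangle-\mathrm E\langle\nabla^2F(Y_\tau),m_{i2}\rangle\Big\}.$$
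Let $f_{ir}=\mathrm E\nabla^rF(Y_\tau-\sqrt\tau X_i)$ and $\epsilon_i=\lambda^4\mathrm E\|X_i\|_\infty^5$. Expand around $Y_\tau-\sqrt\tau X_i$, which is independent of $X_i$. Using $\mathrm EX_i=0$ and Hölder's inequality,
$$\tau^{-1/2}\mathrm E\langle\nabla F(Y_\tau),X_i\rangle=\langle f_{i2},m_{i2}\rangle+\tfrac{\sqrt\tau}2\langle f_{i3},m_{i3}\rangle+\tfrac\tau6\langle f_{i4},m_{i4}\rangle+O(\epsilon_i),$$
$$\mathrm E\langle\nabla^2F(Y_\tau),m_{i2}\rangle=\langle f_{i2},m_{i2}\rangle+\tfrac\tau2\langle f_{i4},m_{i2}\otimes m_{i2}\rangle+O(\epsilon_i).$$
The same expansion gives
$$\|\mathrm E\nabla^3F(Y_\tau)-f_{i3}\|_1\le\lambda^4\mathrm E\|X_i\|_\infty^2,\qquad\|\mathrm E\nabla^4F(Y_\tau)-f_{i4}\|_1\le\lambda^4\mathrm E\|X_i\|_\infty .$$
Define $A_{i2}=X_i^{\otimes2}$, $A_{i3}=X_i^{\otimes3}-3m_{i2}\otimes X_i$ and $\Lambda_r=\sum_i\mathrm E[A_{ir}\otimes X_i]$. Combining the displays,
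$$2\frac d{d\tau}\mathrm EF(Y_\tau)=\tfrac{\sqrt\tau}2\langle\mathrm E\nabla^3F(Y_\tau),\Lambda_2\rangle+\tfrac\tau6\langle\mathrm E\nabla^4F(Y_\tau),\Lambda_3\rangle+O\Big(\sum_i\epsilon_i\Big).\tag{A.2}$$
By Condition B, $\sum_i\epsilon_i\le\lambda^4B^5n^{-3/2}=Bb^4\sqrt n$.

**Step 2.** Extend $G$ to a centered Gaussian family $(G,\Gamma_2,\Gamma_3)$, independent of the data, with the covariance of $(S,\sum_iA_{i2},\sum_iA_{i3})$. Then $\mathrm E[\Gamma_r\otimes G]=\Lambda_r$. Gaussian integration by parts gives
$$\sqrt{1-\tau}\,\langle\mathrm E\nabla^{r+1}F(Y_\tau),\Lambda_r\rangle=\mathrm E\langle\nabla^rF(Y_\tau),\Gamma_r\rangle,\qquad r=2,3 .$$
The $p^r$ entries of $\Gamma_r$ have variances at most $CB^{2r}n^{1-r}$. By (F1), the right side is bounded in absolute value by
$$\lambda^{r-1}\mathrm E\|\Gamma_r\|_\infty\le CBb^{r-1}\sqrt L .$$
Substitute this into (A.2) and integrate, using $\int_0^1(1-\tau)^{-1/2}d\tau=2$. ∎

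## Appendix B. Proofs for Section 2

**Proof of Theorem 2.1.** Let $b=(H^2/(nL))^{1/4}$. If $b>1$, the first claim holds because $T$ is 1-Lipschitz and $\mathrm E\|S\|_\infty+\mathrm E\|G\|_\infty\le CB\sqrt L$ by (F1). If $b\le1$, Lemmas A.2 and A.3 with $\lambda=b\sqrt n/B$ give
$$W(T(S),T(G))\le CB\Big\{\frac H{b\sqrt n}+b\sqrt L+b^4\sqrt n\Big\},$$
which is the stated bound. The same lemmas give $W(T(G),T(G'))\le CH/\lambda+\lambda\Delta/2$ for every $\lambda>0$. Optimizing over $\lambda$ proves the second claim. ∎

**Proof of Theorem 2.2.** Let $\Psi(x)$ be $[x]_R$ sorted within each group, and let $\mathcal X$ be the compact range of $\Psi$. Order statistics are 1-Lipschitz, so sorting gives an optimal matching:
$$\rho(x,y)=\|\Psi(x)-\Psi(y)\|_\infty .$$
By (F2), it suffices to compare expectations of $f(\Psi(\mu+\cdot))$ for 1-Lipschitz $f$ on $(\mathcal X,\|\cdot\|_\infty)$.

Fix $0<\epsilon\le R$. Rounding coordinates down to the grid $-R+\epsilon\mathbb Z$ maps $\mathcal X$ onto an $\epsilon$-net $\mathcal N\subset\mathcal X$. A point of $\mathcal N$ is determined by how often each grid value occurs in each group. Hence
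$$|\mathcal N|\le(p+1)^{3KR/\epsilon}.$$
The function
$$T(x)=\min_{a\in\mathcal N}\big\{f(a)+\|\Psi(\mu+x)-a\|_\infty\big\}$$
is within $2\epsilon$ of $f(\Psi(\mu+x))$. It is a nested order statistic of depth four. Its layers are sorting, clipping (a median of three numbers), a maximum and a minimum. Its complexity is at most $CKRL/\epsilon$.

Theorem 2.1 therefore bounds the first coupling cost by
$$C\epsilon+CB\Big(\frac{K^2R^2L^3}{\epsilon^2n}\Big)^{1/4}+\frac{CBK^2R^2L}{\epsilon^2\sqrt n}.$$
Take $\epsilon^6=B^4K^4R^4L^2/n$. Since $L\le R^2$ and $B\ge1$, each term is at most $C\epsilon$.

The second coupling cost is at most $C\epsilon+C(KRL\Delta/\epsilon)^{1/2}$. Take $\epsilon^3=KRL\Delta$, the case $\Delta=0$ being trivial. If either choice of $\epsilon$ exceeds $R$, the claim follows from $\rho\le2R$. ∎

**Proof of Corollary 2.1.** Take $K=1$, $\mu=0$ and $R=2\sqrt L$. Then
$$\max_k|S_{(k)}-G_{(k)}|\le\rho(S,G)+(\|S\|_\infty-R)_++(\|G\|_\infty-R)_+ .$$
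Theorem 2.2 bounds the first term. The last has expectation at most $2pe^{-2L}\le2n^{-2}$. By Theorem 2.1 with $T(x)=\|x\|_\infty$, the middle term has expectation at most $2n^{-2}+CB(L^3/n)^{1/4}$. Since $B^4L^4\le n$, all three are at most $C(B^4L^4/n)^{1/6}$. ∎

**Proof of Proposition 2.1.** (i) Let $Q$ be a $p\times p$ Hadamard matrix. Let $Z_i$ be a uniformly chosen row of $Q$ with a random sign, so that $V=I$. The function $f(x)=p^{-3/2}\|Qx\|_1$ is 1-Lipschitz in the sup norm. We have $f(S)\le\sqrt{n/p}$, while $\mathrm Ef(G)=\sqrt{2/\pi}$.

(ii) Let the $Z_{ij}$ be independent random signs. Since $\mathrm P(S_j=0)\ge(2n)^{-1/2}$, we have $\mathrm P(S_j\ge0)\ge\frac12+\frac1{3\sqrt n}$. Take $k=\lceil p/2+p/(6\sqrt n)\rceil$. Hoeffding's inequality, applied to the number of nonnegative coordinates, gives both limits.

(iii) Let $m\in[n^{1/3},2n^{1/3})$ be a power of two, and let $S^0,G^0\in\mathbb R^m$ be as in (i). Form $S$ and $G$ by repeating coordinate $j$ exactly $m+j$ times. Then $p\le2m^2\le n$ for large $n$.

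Put $\epsilon=1/(m\log n)$. Call $j$ *isolated* if $|G_j^0-G_l^0|>2\epsilon$ for all $l\ne j$. The expected number of other indices is at most $2m^2\epsilon$. So with probability at least $3/4$, there are at most $8m/\log n$ of them.

Suppose $\max_k|S_{(k)}-G_{(k)}|\le\epsilon$ and $j$ is isolated. Then exactly $m+j$ coordinates of $S$ lie within $\epsilon$ of $G_j^0$. Any two blocks have more than $2m$ coordinates together, and block sizes are distinct. Hence $|S_j^0-G_j^0|\le\epsilon$.

Now $S^0=Q'y/\sqrt n$ with $y\in\mathbb Z^m$ and $\mathrm E\|y\|_2^2=n$. With probability at least $3/4$ we have $\|y\|_1\le2\sqrt{nm}$. This leaves at most $(C\sqrt{n/m})^m$ values of $y$. A union bound over these values and over the set of isolated indices gives, for every coupling,
$$\mathrm P\Big(\max_k|S_{(k)}-G_{(k)}|\le\epsilon\Big)\le\frac12+\big(C\sqrt{n/m}\big)^m2^m\epsilon^{m(1-8/\log n)}\le\frac12+\Big(\frac C{\log n}\Big)^m .$$
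The last step uses $\epsilon\ge1/n$. For large $n$ the probability is at most $2/3$, so the expected distance is at least $\epsilon/3$. ∎

**Proof of Theorem 2.3.** We may assume $\delta_n\le1/4$. Let $V'=\mathbb E_n[Z_iZ_i']$ and $\Delta=\|V'-V\|_\infty$. By (F1),
$$\mathrm E\Delta\le CB^2\sqrt{L/n}\le C\delta_n^3/L^3 .$$
Let $\mathcal E$ be the event that the bounds in Condition A hold and $\Delta\le\delta_n/L$. Then $\mathrm P(\mathcal E^c)\le C\gamma_n$. On $\mathcal E$, we have $\max_j|\hat\sigma_j-1|\le2\delta_n/L$.

For $\sigma>0$ and real $y$, $|[y/\sigma]_R-[y]_R|\le R|\sigma-1|$. So on $\mathcal E$,
$$\big\|[t]_R-[\mu+S]_R\big\|_\infty\le C\delta_n/\sqrt L .$$
Theorem 2.2 gives a coupling with $\mathrm E\rho(\mu+S,\mu+G)\le C\delta_n/\sqrt L$. This proves (2.2).

Next take $K=1$ and $\mu=0$. Suppose $\|G\|_\infty\le2\sqrt L$ and $\sqrt L\rho(x,G)<1$. Then neither $x$ nor $G$ is clipped, so $\rho(x,G)=\max_k|x_{(k)}-G_{(k)}|$. Since $\mathrm P(\|G\|_\infty>2\sqrt L)\le2n^{-2}$, the first bound in (2.1) follows from (2.2).

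For the bootstrap, let $G'=n^{-1/2}\sum_ie_iZ_i$, which is $N(0,V')$ given the data. On $\mathcal E$, each $\xi_j^*-G_j'$ is conditionally centered Gaussian with standard deviation at most $3\delta_n/L$. Hence $\mathrm E_e\|\xi^*-G'\|_\infty\le C\delta_n/\sqrt L$.

Theorem 2.2 gives a conditional coupling with $\mathrm E_e\rho(G',G)\le C(L^{3/2}\Delta)^{1/3}$. By Jensen's inequality, the mean of this bound is at most $C\delta_n/\sqrt L$. Removing the clipping as before completes the proof. ∎

## Appendix C. Proofs for Section 3

**Lemma C.1 (Nested Rejection Sets).** *Let $J(u)\subset[p]$ be nondecreasing in $u\in\mathbb R$, and let $J'(u)$ be measurable with $J(u-v)\subset J'(u)\subset J(u+v)$. Then*
$$\int|\mathrm{FDP}(J'(u))-\mathrm{FDP}(J(u))|\,du\le8vL,\qquad\int|\mathrm{TPP}(J'(u))-\mathrm{TPP}(J(u))|\,du\le2v .$$

*Proof.* If $A\subset A'$ and $A'$ is nonempty, then
$$|\mathrm{FDP}(A)-\mathrm{FDP}(A')|\le\frac{|A'|-|A|}{|A'|}\le2\log\frac{1+|A'|}{1+|A|}.$$
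Let $g(u)=\log(1+|J(u)|)$, and compare both $J(u)$ and $J'(u)$ with $J(u+v)$. The first integrand is then at most $4\{g(u+v)-g(u-v)\}$. Since $g$ is nondecreasing with values in $[0,L]$, this difference integrates to at most $2vL$.

The second integrand is at most $\mathrm{TPP}(J(u+v))-\mathrm{TPP}(J(u-v))$, which integrates to at most $2v$. ∎

**Proof of Theorem 3.1.** Let $x=[t]_R$ and $y=\pi[\mu+G]_R$, where $\pi\in\Pi$ attains $\rho=\rho(t,\mu+G)$. For $0\le u\le1$, Condition T gives
$$\mathcal R(t-u)=\mathcal R(x-u),\qquad\pi\mathcal R(\mu+G-u)=\mathcal R(y-u).$$
The permutation $\pi$ preserves $\mathcal H_0$, and hence preserves FDP and TPP.

Apply Lemma C.1 to $J(u)=\mathcal R(y+u)$ and $J'(u)=\mathcal R(x+u)$, with $v=\rho$. Averaged over $U$, the two differences sum to at most
$$2\wedge\frac{10\rho L}h\le\frac{10\sqrt L}h\,(1\wedge\sqrt L\rho).$$
Take expectations and use (2.2). ∎

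**Proof of Corollary 3.1.** Keep $x$, $y$ and $\rho$ from the last proof. Define $\mathcal R_a$ for every $a>0$ through the $p$-values $\bar\Phi(x_j)$. On $[-R,R]$, the function $\log\bar\Phi$ is $(1+R)$-Lipschitz. So with $v=5\sqrt L\rho$,
$$\mathcal R_{ae^{-v}}(y)\subset\mathcal R_a(x)\subset\mathcal R_{ae^v}(y).$$
For $a\in[1/n,1/2]$ the critical values lie in $[0,\sqrt{2L}]$, so clipping has no effect.

Apply Lemma C.1 with $u=\log a$, and note that $da\le du$ for $a\le1$. Before expectations, the integral in (3.1) is at most $n^{-1}+40L(1\wedge\sqrt L\rho)$. Now (2.2) gives (3.1).

Part (i) follows from Theorem 3.1 and (F3), applied conditionally on $U$. Part (ii) follows from (3.1), (F3) and Markov's inequality. ∎

**Proof of Theorem 3.2.** We may assume $\kappa\le1$. By (2.1) and Markov's inequality, $D_e(\xi^*,G)/\eta\le\kappa$ with probability at least $1-C\kappa$. On this event, (2.3) gives, for all $a$,
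$$\mathrm EF_a(G+h)-\kappa\le\mathrm E_eF_a(\xi^*+2h)\le\mathrm EF_a(G+3h)+\kappa .$$
The right inequality proves the second claim. The left one shows that $\hat a\le a_0$, where
$$a_0=\max\{a\in\mathcal G:\mathrm EF_a(G+h)\le\alpha+\kappa\}$$
is nonrandom. By monotonicity in $a$, (2.3) and (2.1),
$$\mathrm EF_{\hat a}(\xi)\le\mathrm EF_{a_0}(\xi)+C\kappa\le\mathrm EF_{a_0}(G+h)+C\kappa^2+C\kappa\le\alpha+C\kappa .\qquad∎$$

**Proof of Corollary 3.2.** If Step 3 selects $r$, it makes at least $r$ rejections. Every false rejection has $\xi_j\ge t_j\ge z_r(\hat a)$. Hence $\mathrm{FDP}\le F_{\hat a}(\xi)$, and Theorem 3.2 bounds the FDR.

For (i) and (ii) we use the second claim of that theorem. For $a\in\mathcal G\setminus\{0\}$, let $N_r=\#\{j:G_j+3h\ge z_r(a)\}$, which is nondecreasing in $r$. Since $0\le z_r(a)=O(\sqrt L)$ and $h\sqrt L\to0$, we have $\mathrm EN_r\le(1+o(1))ar$, uniformly in $a$ and $r$.

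(i) Put $\omega_r=1/r-1/(r+1)$ for $r<p$, and $\omega_p=1/p$. Then $\max_rN_r/r\le\sum_r\omega_rN_r$. Therefore
$$\mathrm EF_a(G+3h)\le(1+o(1))\,a\sum_{r=1}^pr^{-1}.$$
The grid spacing $\alpha/n$ is negligible because $L=o(n)$. This proves (i).

(ii) The entrywise powers of a correlation matrix satisfy $\|V^{\circ s}\|\le\|V\|$ for $s\ge1$, by the Schur product theorem. Expanding the indicators in Hermite polynomials therefore gives $\mathrm{Var}(N_r)\le\|V\|\,\mathrm EN_r$.

Fix $\epsilon\in(0,1)$, and let $r_i=p\wedge\lceil(1+\epsilon)^ir_0\rceil$, stopping when $p$ is reached. By Chebyshev's inequality, for large $n$,
$$\mathrm P\big(N_{r_i}>(a+\epsilon)r_i\text{ for some }i\big)\le\frac{C\|V\|}{\epsilon^3r_0}\to0 .$$
Outside this event, monotonicity gives $\max_{r\ge r_0}N_r/r\le(a+\epsilon)(1+\epsilon+1/r_0)$. Since $r_0\to\infty$ and $\epsilon$ is arbitrary, $\mathrm EF_a(G+3h)\le a+o(1)$ uniformly in $a$. This proves (ii). ∎
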